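# Breakdown of least squares for Gaussian units under Gaussian noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— A radial basis function network with redundant units fits part of the noise in its $n$ training samples. We determine when this begins to destroy generalization. For Gaussian units with trained weights, centers and widths, the threshold is $\sqrt{\log n}$ redundant units, in every input dimension. Below it, with probability tending to one, the least squares estimate exists and its estimation error is at most $n^{-1+o(1)}$. Above it, and up to a power of $n$ units, the estimate does not exist, and the generalization error diverges along every sequence of networks that minimizes the training error. The proof rests on a sharp bound for the degree of over-fitting of a growing network with unrestricted weights.**

## I. Introduction

Model selection and regularization require two facts about a network that fits noise. One is the decrease of the training error, called the degree of over-fitting. The other is the increase of the generalization error, called the estimation error. In a regular model the two are asymptotically equal, which is the basis of AIC and NIC [1][14]. This theory fails in the over-realizable case, where a smaller network already represents the true function.

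Work on that case has mainly concerned the first quantity. Limit distributions are known for compact parameter sets [16]. Without compactness, Fukumizu [4] and Hagiwara [6] gave lower bounds of order $\log n$; see also [8]. Hagiwara and Fukumizu [7] proved that the width of a single Gaussian unit trained on Gaussian noise tends to zero. For several units, they left open whether over-fitting comes from such localization or from nearly linearly dependent units.

Much less is known about the second quantity. The generalization error in [6] is measured at the training inputs, and the consistency theorem of [11] bounds the output weights. Lim, Michałek and Qi [13] showed that the training error of a sigmoid network can fail to attain its infimum on a set of responses of positive measure. This does not tell us whether such responses are typical, or what they do to generalization. Recent results on catastrophic and benign over-fitting [9][5] concern estimators that interpolate, or nearly interpolate, the data.

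This article treats both quantities for a network of $k$ Gaussian units, where $k$ grows with $n$. We show that the degree of over-fitting is $2k\log n+O(k\log(k\log n))$, and that its source is localization. By analogy with regular models, one would then expect an estimation error near $2k\log n/n$. Our main theorem shows instead that least squares is consistent for $k\ll\sqrt{\log n}$ and has unbounded estimation error for $\sqrt{\log n}\ll k\le n^{\alpha}$, where $\alpha>0$ is a constant. Catastrophic over-fitting thus begins while the network explains a vanishing fraction of the noise.

Section II formulates the problem. Section III gives the bound for the degree of over-fitting, and Section IV gives the main theorem. Section V concludes. The theorems are proved in the Appendix.

## II. Framework of regression estimation

Fix $d\ge1$ and put $\Omega=[-1,1]^d$. The training data are
$$Y_i=f_*(X_i)+\xi_i,\qquad 1\le i\le n .$$

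*Assumption 1:* The $X_i$ are i.i.d. with a density on $\Omega$ that is bounded away from zero and infinity. The $\xi_i$ are i.i.d. $N(0,1)$ and independent of the inputs.

This assumption is in force throughout. Let $\mathbf B$ be any closed set containing $\Omega$, such as a larger cube or $\mathbf R^d$. The class $F_k$ consists of the networks
$$f=\sum_{j=1}^k c_j\,g_{t_j,b_j},\qquad g_{t,b}(x)=\exp(-t|x-b|^2),\tag{1}$$
with $c_j\in\mathbf R$, $t_j>0$ and $b_j\in\mathbf B$. We set $F_0=\{0\}$ and call $t^{-1/2}$ the width of a unit.

*Assumption 2:* There is $f_0\in F_{k_0}$ with $\sup_\Omega|f_*-f_0|\le1/n$. Both $k_0$ and $f_0$ may depend on $n$.

The over-realizable case is $f_*=f_0$ with $f_0$ fixed. Pure noise, the case considered in [7], is $f_*=0$ and $k_0=0$.

We write $\langle f,g\rangle=\sum_if(X_i)g(X_i)$ and $\|f\|^2=\langle f,f\rangle$, identifying a function with its vector of sample values. Define
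$$Z(f)=\frac{\langle\xi,f\rangle}{\|f\|},\qquad \Gamma(f)=2\langle\xi,f\rangle-\|f\|^2 .$$
Since $\max_c\Gamma(cf)=Z^2(f)$, the degree of over-fitting is
$$T_k=\sup_{f\in F_k}Z^2(f)=\sup_{f\in F_k}\Gamma(f).\tag{2}$$
For $f\in F_k$, the optimization error and the estimation error are
$$\Delta(f)=\|Y-f\|^2-\inf_{f'\in F_k}\|Y-f'\|^2,\qquad \mathrm{Err}(f)=\int(f-f_*)^2\,dP_X .\tag{3}$$
A least squares estimate is a network with $\Delta(f)=0$.

The abbreviation w.h.p. means "with probability tending to one as $n\to\infty$". The letters $C,c$ denote positive constants that may change from line to line and never depend on $n$ or $k$.

## III. A probabilistic bound for $\sup Z^2(f)$

The upper bound in [7] assumes that the normalized output has empirical mean square bounded away from zero. This excludes both narrow units and cancellation between units, and we must allow both. The general bound of [10] for the VC dimension is of order $k^4$ here, which is too large for our purpose.

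We first limit the cancellation that can occur between different units. This lets us approximate any network by piecewise polynomials on at most $k$ boxes. Locating a box contributes $2\log n$ to $T_k$, and the remaining freedom contributes only $O(\log(k\log n))$ per unit.

*Theorem 1:* For any sequence $k=k(n)$ with $1\le k\le n$, w.h.p.
$$|T_k-2k\log n|\le Ck\log(k\log n).\tag{4}$$
□

The lower bound fits one sample with each unit, an idea from [4][6]. The content of the theorem is the upper bound. It implies that training is accurate at the training inputs.

*Corollary 1:* Under Assumption 2, let $k_0\le k\le n/2$. Then, w.h.p., every $f\in F_k$ with $\Delta(f)\le1$ satisfies $\|f-f_0\|^2\le Ck\log n$. □

Indeed, $v=f-f_0$ belongs to $F_{2k}$, and comparing $f$ with $f_0$ gives $\|v\|^2\le2\|v\|(\sqrt{T_{2k}}+1)+1$.

## IV. Over-fitting behavior of Gaussian networks

### A. Theoretical results

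There is a constant $\alpha>0$, depending only on $d$ and the density bounds, for which the following two theorems hold. The first describes what training produces.

*Theorem 2:* Under Assumption 2, let $k_0\le k\le n^\alpha$. Then, w.h.p., every $f\in F_k$ with $\Delta(f)\le1$ has at least $k-Ck_0$ units whose widths are at most $n^{-0.9/d}$ and whose centers lie in $\Omega$ at mutual distances at least $n^{-1/(2d)}$. □

For pure noise this describes all $k$ units. It answers the closing question of [7] for Gaussian networks: the source of over-fitting is localization, even with polynomially many units.

The redundant units therefore act separately, and they occupy the places where a single unit fits the noise best. The number of places where $Z^2$ exceeds a high level $u^2$ is of order $nu^de^{-u^2/2}$. At some of them, which we call traps, the best fit needs zero width and infinite weight. The number of traps is of order $nu^{d-1}e^{-u^2/2}$. Since $u^2$ is of order $\log n$, about one unit in $\sqrt{\log n}$ falls into a trap. The Appendix makes this argument precise and obtains our main theorem.

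*Theorem 3:*

(i) Let $f_*\in F_{k_0}$ be fixed, and let $k\ge k_0$ satisfy $k/\sqrt{\log n}\to0$. Then, w.h.p., a least squares estimate exists, and every $f\in F_k$ with $\Delta(f)\le1$ satisfies
$$\mathrm{Err}(f)\le n^{-1}\exp\{(\log n)^{0.9}\}.\tag{5}$$

(ii) Under Assumption 2, let $k\le n^\alpha$ and $k/((k_0+1)\sqrt{\log n})\to\infty$. Fix any $\beta>1$. Then, w.h.p., no least squares estimate exists, and every $f\in F_k$ with $\Delta(f)\le1$ satisfies
$$\mathrm{Err}(f)\ge n^{-1}\Delta(f)^{-\beta}.\tag{6}$$
□

In the over-realizable case, the two parts meet at $k\asymp\sqrt{\log n}$. Part (ii) is not an artifact of exact minimization. For any fixed $a,b>0$, minimizing the sum of squares to within $n^{-a}$ already forces $\mathrm{Err}(f)\ge n^b$ w.h.p. By Corollary 1, the same networks have mean squared error $O(k\log n/n)$ at the training inputs.

Part (ii) also applies to true functions that no finite network represents.

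*Corollary 2:* The conclusion of Theorem 3(ii) holds if $f_*$ is analytic near $\Omega$ and $(\log n)^{d+1/2}\ll k\le n^\alpha$. It also holds if $f_*$ is $C^\infty$ near $\Omega$ and $k=\lfloor n^a\rfloor$ with $0<a\le\alpha$. □

To see this, approximate $f_*(x)e^{|x|^2}$ within $1/(2n)$ by a polynomial of degree $r$ in each variable. The theorems of Bernstein and Jackson allow $r=O(\log n)$ and $r=n^{o(1)}$, respectively. Replace each variable $x_a$ by $(e^{\epsilon x_a}-1)/\epsilon$ with $\epsilon$ small, and multiply by $e^{-|x|^2}$. This verifies Assumption 2 with $k_0=(r+1)^d$.

### B. Example

Three samples show how a trap works. Take $d=1$, inputs $-1,\,1,\,\sqrt{1+\gamma}$ with $\gamma>0$, and outputs $y,\,y,\,-1$ with $y\ge1$.

A unit with nonpositive weight has squared error at least $2$. A unit with positive weight has squared error greater than $1$, because of the third sample. The unit $y\,e^{t(1-x^2)}$ has squared error $(1+ye^{-\gamma t})^2$, which decreases to $1$ as $t\to\infty$. Hence the infimum is not attained, and the output $ye^t$ at the origin diverges along this minimizing sequence.

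## V. Conclusions and future works

We showed that unregularized least squares for Gaussian networks breaks down at $\sqrt{\log n}$ redundant units. The bound (4) gives no sign of this change, because the divergence takes place between the training inputs. Beyond the threshold, no finite penalty added to the training error can estimate the generalization error of a fully trained network. Some regularization, such as the weight bound of [11], is therefore necessary for consistency.

Several questions remain. Our $\alpha$ is small and has not been optimized. Some upper limit on $k$ is needed in Theorem 3(ii), since $n+k_0$ units can interpolate the data with harmless spikes. We have not computed the probability of existence when $k/\sqrt{\log n}$ has a positive finite limit. Finally, the results concern global minimization, and local training may stop before it reaches a trap.

## Appendix

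Throughout, $n$ is large. The *exponent* of $g_{t,b}$ is $q(x)=-t|x|^2+2t\,b\cdot x$, and $|q-q'|$ is the Euclidean distance between the coefficient vectors $(t,2tb)$. We write every network as $\sum c_je^{q_j}$ with distinct exponents and nonzero coefficients. The partial sum over a set $G$ of units is $f_G$.

Boxes are parallel to the axes, and distances between sets are measured in the maximum norm. Chernoff's bound, applied to the boxes of a grid of mesh $1/n$, shows that w.h.p. every box $R\subset\Omega$ satisfies
$$cn\,\mathrm{vol}(R)-C\log n\le\#\{i:X_i\in R\}\le Cn\,\mathrm{vol}(R)+C\log n.\tag{7}$$
Also $\max|\xi_i|\le2\sqrt{\log n}$ w.h.p. We use these bounds freely, together with four known facts.

* **(F1)** ([12], Ch. I, Theorem 11.) Let $F$ be holomorphic on $|z|\le2eR$, with $F(0)=1$ and $|F|\le e^N$, and let $0<\epsilon<1$. Then $\log|F|\ge-(2+\log(3e/2\epsilon))N$ on $|z|\le R$, outside discs whose radii sum to at most $4\epsilon R$.
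* **(F2)** ([20].) $N$ real polynomials of degree at most $D$ in $p$ variables realize at most $(CDN)^p$ sign vectors.
* **(F3)** ([18], Theorem 2.4.) Suppose that a set of unit vectors has $\epsilon$-covering number at most $(B/\epsilon)^p$ for $0<\epsilon<1$, where $B\ge2$. Then $\mathbf P(\sup_v|\langle\xi,v\rangle|\ge u)\le C_pB^pu^{p-1}e^{-u^2/2}$ for $u\ge1+\sqrt p$.
* **(F4)** (A consequence of Markov's derivative inequality.) A polynomial of degree $D$ on a cube of side $r$ has at least half its maximum modulus throughout some subcube of side $cr/D^2$.

### A. Cancellation between units

We combine the Wronskian method of [19], also used in [2], with Nazarov's device of removing one of two extreme exponents [15]. A related estimate on the line, under a gap between the widths, appears in [3].

*Lemma 1:* Let $M\ge2$ and $F(z)=\sum_{j\le m}P_j(z)e^{q_j(z)}$, where $m\le M$, $\deg P_j\le M$ and $\deg q_j\le2$. Suppose that the nonconstant coefficients of the $q_j$ have modulus at most $M$. For $0<\mu\le1/2$,
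$$|F(s)|\ge\mu^{M^C}\max_{|z|\le4}|F(z)|$$
on $[-1,1]$, outside a set of length $\mu$.

**Proof.** We may assume that the summands $g_j$ are linearly independent. Their Wronskians are $W_j=W(g_1,\dots,g_j)=Q_je^{q_1+\dots+q_j}$, where $Q_j$ is a nonzero polynomial of degree at most $2M^2$. Put $Q_0=1$, $F_0=F$ and $F_j=W(g_1,\dots,g_j,F)/W_j$. Then $F_m=0$ and
$$F_j=F_{j-1}'-a_jF_{j-1},\qquad a_j=q_j'+Q_j'/Q_j-Q_{j-1}'/Q_{j-1}.$$
This holds because both sides apply to $F$ the monic operator of order $j$ that annihilates $g_1,\dots,g_j$.

The $Q_j$ have at most $2M^3$ zeros in total. Choose a circle $|z|=r\in[12,13]$ and a line $\mathrm{Im}\,z=y\in[0,1/2]$ at distance at least $\rho=cM^{-3}$ from these zeros. Within $\rho/2$ of the two curves, $|a_j|\le M^C$ for $|z|\le14$. Gronwall's inequality along the line and around the circle gives
$$\max_{|z|=r}|F|\le e^{M^C}\max_j|F_j(iy)|.$$
Cauchy's estimate, applied $j$ times on shrinking discs, bounds $|F_j(iy)|$ by $M^{Cm}\max_{|z-iy|\le\rho/2}|F|$. Hence $\max_{|z|\le12}|F|\le e^{M^C}|F(z_1)|$ for some $|z_1|\le1$. Now apply (F1) around $z_1$ with $R=2$. □

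*Lemma 2:* Let $f$ have $m$ units, $0<\delta\le1$ and $0<\mu\le1/2$. Suppose that $|q_j-q_l|\ge\delta$ whenever $j\in G$ and $l\notin G$. Then $|f|\ge(\mu\delta)^{(2m)^C}|f_G|$ on $\Omega$, outside a set of volume $\mu$.

**Proof.** A random choice gives a unit vector $e$ with $|e\cdot y|\ge cm^{-2}|y|$ for all $y=t_jb_j-t_lb_l$. By Fubini's theorem it suffices to work on a line $x^\perp+\sqrt d\,se$, where $x^\perp\perp e$ and $|s|\le1$. There the nonconstant coefficients of $q_j-q_l$ have norm between $cm^{-2}|q_j-q_l|$ and $C|q_j-q_l|$.

For a set $A$ of units, let $D_A$ be the monic differential operator in $s$ whose kernel is spanned by the $e^{q_j}$ with $j\notin A$. As in Lemma 1, for $j\in A$,
$$D_Ae^{q_j}=\frac{Q_{A,j}}{Q_A}e^{q_j},\qquad D_{A\setminus j}=\Big(\frac d{ds}-a_{A,j}\Big)D_A .$$
Here the $Q$'s are nonzero polynomials of degree at most $m^2$, and $a_{A,j}$ is the logarithmic derivative of $D_Ae^{q_j}$.

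Suppose that $A$ meets both $G$ and its complement. Choose $j,l\in A$ maximizing $S=|q_j-q_l|$, so that $S\ge\delta$. We claim that, outside a set of length $\nu\le1/2$ and with $\epsilon=(\nu\delta)^{(2m)^C}$,
$$|D_{A\setminus i}f|\le\epsilon^{-1}S\,|D_Af|\quad(i=j,l),\qquad |a_{A,j}-a_{A,l}|\ge\epsilon S.\tag{8}$$

For the first inequality, put $F=\sum_{r\in A}c_rQ_{A,r}e^{q_r-q_i}$. Then
$$D_{A\setminus i}f/D_Af=F'/F-Q_{A,i}'/Q_{A,i}.$$
Cut $[-1,1]$ into $\lceil S\rceil$ equal intervals and rescale each to $[-1,1]$. The nonconstant coefficients of $q_r-q_i$ become bounded. Lemma 1 and Cauchy's estimate give $|F'/F|\le\lceil S\rceil\nu^{-(2m)^C}$ outside length $\nu/8$. Also $|Q_{A,i}'/Q_{A,i}|\le Cm^4/\nu$ outside length $\nu/8$. Since $\lceil S\rceil\le2S/\delta$, the first inequality follows.

For the second, consider the nonzero rational function
$$r=a_{A,j}-a_{A,l}=(q_j-q_l)'+Q_{A,j}'/Q_{A,j}-Q_{A,l}'/Q_{A,l}.$$
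It has at most $Cm^2$ zeros and poles. For a large constant $C_1$, choose a circle about $0$, of radius between $1$ and $Cm^6/\delta$, at distance at least $C_1m^4/\delta$ from these points and from the zeros of $Q_{A,j}Q_{A,l}$. At some point $z_1$ of the circle, the affine term has modulus at least $cm^{-2}S$, and the other two terms together are at most half as large. Thus $|r(z_1)|\ge cm^{-2}S$.

Let $s$ be at distance at least $c\nu/m^2$ from the zeros of $r$. In the factorization of $|r(s)/r(z_1)|$, each zero or pole contributes at least $\nu\delta(2m)^{-C}$. This proves (8).

Take $\nu=c\mu2^{-m}$, and discard the exceptional sets for all $A$ and the zeros of all the $Q$'s. Fix a remaining point with $f_G\ne0$, and start with $A$ equal to the set of all units. We have
$$D_{A\setminus j}f_G-D_{A\setminus l}f_G=(a_{A,l}-a_{A,j})D_Af_G,$$
so one $i\in\{j,l\}$ satisfies $|D_{A\setminus i}f_G|\ge\frac12\epsilon S|D_Af_G|$. Removing this $i$ multiplies $|D_Af|/|D_Af_G|$ by at most $2\epsilon^{-2}$. The denominator stays nonzero, so $A$ continues to meet $G$. After at most $m$ steps, $A\subset G$ and the ratio equals one. Hence $|f|\ge(\epsilon^2/2)^m|f_G|$. □

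### B. Proof of Theorem 1

We consider networks with at most $\kappa\le n$ units. Put
$$\Lambda=\kappa\log n,\qquad L=\Lambda^{C_0},$$
where $C_0$ is a large constant.

Join two units when their exponents are within distance $1$, and call the connected components *clusters*. In each cluster $G$, select an exponent $q_G$ by a fixed rule, and write
$$f_G=e^{\ell_G}P_G,\qquad \ell_G=q_G+\text{const},\qquad P_G=\sum_{j\in G}\gamma_je^{q_j-q_G},\qquad\max_\Omega|P_G|=1 .$$
Put $\ell=\max_G\ell_G$. Lemma 1, applied on the lines through a maximum point of $|P_G|$, gives $|P_G|\ge\mu^{(2\kappa)^C}$ outside volume $C\mu$. Together with Lemma 2, this yields
$$\mathrm{vol}\{x\in\Omega:|f|\le2e^{\ell-L/2}\}\le n^{-3}.\tag{9}$$

For $x\in\Omega$, Lemma 1 with $\mu=1/2$ bounds $|P_G(zx)|$ by $\exp((2\kappa)^C)$ on $|z|\le4$. So the Taylor polynomial $\tilde P_G$ of $P_G$ at $0$, of degree $CL$, has error at most $e^{-4L}$ on $\Omega$.

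Let $E(s)=0$ for $s<-4L$, and otherwise let $E(s)$ be a Taylor polynomial of $e^s$ of degree $CL$. We can arrange that $|E(s)-e^s|\le e^{-4L}$ for all $s\le L$. Define
$$\Psi=\sum_GE(\ell_G-\ell)\tilde P_G,\qquad\Phi=\sum_GE(\ell_G)\tilde P_G.$$
Then
$$|\Psi-e^{-\ell}f|\le e^{-L}\ \text{ on }\Omega,\qquad|\Phi-f|\le e^{-L}\ \text{ where }\ell\le L.\tag{10}$$

Fix $N$ pairs $(x,\tau)$, and let $f$ range over $F_m$ with $m\le\kappa$. The number of sign vectors of $\Phi(x)-\tau$, or of $\Psi(x)-\tau$, is at most
$$(N\Lambda)^{Cm}.\tag{11}$$
Indeed, there are at most $(m+1)^m$ partitions into clusters. For each, take as variables the $\gamma_j$ and the coefficients of $\ell_G$ and $q_j-q_G$. There are $O(m)$ variables. The signs of $O(Nm^2)$ linear functions determine all branches in $\ell$ and $E$. On each branch, $\Phi(x)$ and $\Psi(x)$ are polynomials of degree $O(L)$. Two applications of (F2) give (11).

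*Lemma 3:* W.h.p., for all $m\le\kappa$ and all $f\in F_m$ with $\|f\|\le\Lambda$, at most $Cm$ samples satisfy $\ell(X_i)>L$.

**Proof.** By (10), these samples lie in $\mathcal E_f=\{|\Psi|\le e^{-L/2}\}$. By (9) and (10), this set has volume at most $n^{-3}$.

Extend the inputs to $n^2$ i.i.d. points. If some $\mathcal E_f$ contains at least $s$ of the first $n$ points, then with conditional probability at least $1/2$ it contains none of the others. By (11), the sets $\mathcal E_f$ cut out at most $n^{Cm}$ subsets of the $n^2$ points. Under a random permutation, a given subset of size at least $s$ falls among the first $n$ points with probability at most $n^{-s}$. The original event therefore has probability at most $2n^{Cm-s}$. Take $s=(C+2)m$ and sum over $m$. □

We next attach a box to each cluster. Write $\ell_G(x)=H-\sum_a\phi_a(x_a)$, where $H=\max_\Omega\ell_G$. Each $\phi_a$ is a convex quadratic with the same leading coefficient $t$, and its minimum on $[-1,1]$ is zero. Put
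$$\lambda=\max(H,0)+2L,\qquad I_a=\{s\in[-1,1]:\phi_a(s)\le\lambda\}.$$
Every $I_a$ has length at most $2\sqrt{\lambda/t}$, with equality if it contains neither $1$ nor $-1$.

Let $r$, the *size*, be the least power of two that is at least $n^{-1/d}$ and at least every $|I_a|$. Enlarge the intervals as follows.

* If $I_a$ contains $1$ or $-1$, extend it to the least dyadic length that is at least $\max(|I_a|,1/n)$.
* Otherwise, enlarge it to an interval of length $r$ or $2r$ with endpoints in $r\mathbf Z$, and intersect with $[-1,1]$.

The product of the enlarged intervals is the box $R_G$. It depends only on $f_G$, and
$$|f_G|\le e^{-2L}\quad\text{on }\Omega\setminus R_G.\tag{12}$$
There are at most $C(\log n)^dr^{-d}$ possible boxes of size $r$. Call a box *thin* if its volume is at most $C_2\Lambda/n$, where $C_2$ is a large constant.

*Lemma 4:* On the events of (7) and Lemma 3, let $f\in F_\kappa$ and $\|f\|\le\Lambda$. If $R_G$ is not thin, then $f_G$ is within $2e^{-2L}$ of a polynomial of degree $CL$ on $\Omega\cap3R_G$, where $3R_G$ is the concentric dilation.

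**Proof.** If all $|I_a|\le n^{-1/d}$, or if an interval containing $\pm1$ has length below $1/n$, then $R_G$ is thin. In every other case, each interval was enlarged by a factor of at most $4$.

Suppose that $H>2L$. On the box $\prod_a\{\phi_a\le(H-L)/2d\}$ we have $\ell_G>L$, so this box has volume $O(\Lambda/n)$ by Lemma 3 and (7). By convexity its sides are at least $|I_a|/8d$. Thus $R_G$ is again thin.

Hence $H\le2L$ and $\lambda\le4L$. A quadratic bounded by $4L$ on $I_a$ is bounded by $CL$ on a fixed dilation of $I_a$. It remains to replace $P_G$ by $\tilde P_G$, and the exponential of $-\sum\phi_a$ by a Taylor polynomial with error $e^{-5L}$. □

*Lemma 5:* For each $m\le\kappa$, let $\mathcal L_m$ be a nonrandom collection of lists of boxes. W.h.p., for all $m$, every $f\in F_m$ with $\|f\|\le\Lambda$ whose list $(R_G)_G$ belongs to $\mathcal L_m$ satisfies
$$\Gamma(f)\le2\log|\mathcal L_m|+Cm\log\Lambda .$$

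**Proof.** Condition on inputs for which (7) and Lemma 3 hold. For a given list, let $V\subset\mathbf R^n$ be spanned by the constant vector, all vectors supported in its thin boxes, and the polynomials of degree $CL$ restricted to each of its other boxes. Then $N=\dim V\le\Lambda^C$.

By (12) and Lemma 4, every $f$ with this list is coordinatewise within $e^{-L}$ of $V$. There are at most $n^{C\kappa}$ lists. Hence, w.h.p., the projection of $\xi$ on every such $V$ has norm at most $\Lambda^C$.

Let $U_i$ be the rows of an orthonormal basis matrix of $V$, and put $\pi_i=|U_i|$. Then $\sum\pi_i^2=N$, $\pi_i\ge n^{-1/2}$, and $|v_i|\le\pi_i\|v\|$ for $v\in V$. As in Auerbach's lemma, choose a set $J$ of $N$ indices maximizing $|\det(U_j/\pi_j)_{j\in J}|$. Cramer's rule gives $|v_i|/\pi_i\le\sum_{j\in J}|v_j|/\pi_j$, and so
$$\|v\|\le N^{3/2}\max_{j\in J}|v_j|/\pi_j\qquad(v\in V).\tag{13}$$

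Let $\epsilon=\Lambda^{-C_3}$ with $C_3$ large. Classify the networks by three items:

* the set of $j\in J$ with $\ell(X_j)>L$;
* the values $f(X_j)/\pi_j$ on this set, rounded to multiples of $\epsilon$;
* the values $\Phi(X_j)/\pi_j$ on the rest of $J$, rounded in the same way.

All these values lie in $[-2\Lambda,2\Lambda]$. By Lemma 3 and (11), there are at most $\Lambda^{Cm}$ classes. By (10), (13) and the bound on the projection of $\xi$, the value of $\Gamma$ varies by at most $1$ within a class.

For a fixed vector $v$ we have $\mathbf Ee^{\Gamma(v)/2}=1$, so $\mathbf P(\Gamma(v)\ge2x)\le e^{-x}$. Apply this to one representative of each class. The total failure probability can be made at most $\sum_{m\ge1}\Lambda^{-m}\to0$. □

**Proof of Theorem 1.** Take $\kappa=k$ and let $\mathcal L_k$ contain all lists. Lemma 5 gives $\Gamma(f)\le B:=2k\log n+Ck\log\Lambda$ whenever $\|f\|\le\Lambda$. If some $f$ had $Z^2(f)>B$, a multiple of it with norm $\sqrt B\le\Lambda$ would have $\Gamma>B$. Hence $T_k\le B$.

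For the lower bound we may assume $\Lambda<n$. The number of $i$ with $\xi_i^2\ge2\log(n/\Lambda)$ is binomial with mean at least $ck\sqrt{\log n}$, so it exceeds $k$ w.h.p. As $t\to\infty$, the unit $\xi_ig_{t,X_i}$ tends to the *spike* that equals $\xi_i$ at $X_i$ and vanishes at the other samples. A sum of $k$ such spikes gives the bound. □

### C. Proof of Theorem 2

Let $\eta\le\min(1/10,1/(2d))$ be a positive constant depending only on $d$. Its value is fixed in part E. We then choose $\alpha$ sufficiently small. Put
$$\kappa=k+k_0,\qquad r_1=n^{-(1-\eta)/d},\qquad r_2=n^{-1/(2d)}.$$
Fix $4\kappa$ cubes in $[-1/2,1/2]^d$, called *regions*, whose sides and mutual distances are at least $c\kappa^{-1/d}$.

Let $\Delta(f)\le1$ and $v=f-f_0$. Corollary 1 gives $\|v\|\le C\sqrt\Lambda$. Since $\|f_*-f_0\|\le n^{-1/2}$, we have
$$\Gamma(v')\le\Gamma(v)+1+o(1)\tag{14}$$
whenever $\|v'\|\le\Lambda$ and $f_0+v'$ lies in the closure of $F_k$ in $\mathbf R^n$.

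Form the clusters and boxes of $v$. Call a box *small* if its size is at most $r_2$. Call a unit of $v$ *isolated* if all the following hold:

* it is a cluster by itself, and its exponent does not occur in $f_0$;
* its box has size at most $r_1$;
* its box is farther than $4r_2$ from the boundary of $\Omega$ and from every other small box.

Let $h_1,\dots,h_s$ be the isolated units, and put $m=k-s$ and $w=v-\sum h_j$. The $h_j$ are units of $f$, so $w+f_0\in F_m$. Each $h_j$ has its center in its box and has width at most $r_1$. It therefore suffices to prove $m\le Ck_0$.

*Lemma 6:* Let $Q\subset\Omega$ be a cube of side $r_2$ at distance at least $r_2$ from the boundary. Suppose that $Q$ meets no small box, except possibly that of one isolated unit $h$. Put $h=0$ if there is none. Then $|v-h|\le n^{-1/5}$ on $Q$.

**Proof.** Any other box $R_G$ meeting $Q$ has size greater than $r_2$. All its sides have length at least $r_2$, because a side containing $\pm1$ must reach $Q$. So $R_G$ is not thin, and $Q\subset3R_G$. By (12) and Lemma 4, $v-h$ is within $e^{-L}$ of a polynomial $P$ of degree $CL$ on $Q$.

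By (F4) and (7), $|P|\ge\frac12\max_Q|P|$ at $cn^{1/2}L^{-2d}$ or more samples. At most $Cn^\eta$ of them lie in the box of $h$, and $|v-P|\le2e^{-L}$ at the others. Thus $\max_Q|P|\le C(\|v\|+1)L^dn^{-1/4}$, which is $o(n^{-1/5})$ for small $\alpha$. □

Apply the lemma around each isolated box, and use (12) outside it. This gives $\|h_j\|,\|w\|\le\|v\|+1$ and
$$\Gamma(v)=\Gamma(v-h_j)+\Gamma(h_j)+o(1)=\Gamma(w)+\sum_j\Gamma(h_j)+o(1),\tag{15}$$
since the cross terms total at most $Ck\sqrt\Lambda\,n^{\eta/2-1/5}$.

We now count the possible lists of boxes of $w$, omitting a factor $\Lambda^{C(m+k_0)}$ for logarithms and combinatorial choices. Join two small boxes if their distance is at most $4r_2$. A box has $n$ possibilities, and a box joined to a given one has $n^{1/2}$. So a connected component with $j\ge2$ boxes has $n^{(j+1)/2}\le n^{(1-\eta)j}$ possibilities. Every other cluster of $w$ is of one of four kinds.

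* It contains an exponent of $f_0$, and has $n$ possibilities.
* It contains two or more other units, and has $n\le n^{2(1-\eta)}$ possibilities.
* Its size exceeds $r_1$, and it has $n^{1-\eta}$ possibilities.
* Its box is small and within $4r_2$ of the boundary, and it has $nr_2\le n^{1-\eta}$ possibilities.

The list of $w$ thus belongs to a nonrandom collection of at most $\Lambda^{C(m+k_0)}n^{(1-\eta)m+k_0}$ lists. For small $\alpha$, Lemma 5 gives
$$\Gamma(w)\le(2-\tfrac32\eta)m\log n+3k_0\log n.\tag{16}$$

W.h.p. every region contains a sample with $\xi_i^2\ge(2-\eta)\log n$, since the expected number of such samples in a region exceeds $n^{\eta/4}$. An isolated box meets at most one region. If $m>k_0$, replace $w$ by $m-k_0$ such spikes outside the isolated boxes. Together with $f_0$ and the $h_j$, this uses $k$ units. By (14) and (15),
$$(2-\eta)(m-k_0)\log n\le\Gamma(w)+2.\tag{17}$$
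Combining (16) and (17) gives $\frac12\eta m\log n\le5k_0\log n+2$. As $m$ is an integer, $m\le Ck_0$. □

### D. High values of a single unit

From now on we multiply all inputs by $n^{1/d}$, so that the samples have intensity of order one. The parameters $t,b$ refer to this scale. The powers $u^d$ and $u^{d-1}$ below correspond to the volume and boundary terms of the tube formula [17], although we do not use that formula. We write $g_{\mathcal W}$ for the restriction of $g$ to a set $\mathcal W$ of samples, extended by zero.

*Lemma 7:* Let $\mathcal N\subset\mathcal W$ be sets of samples, with $N=|\mathcal N|\ge d+2$. Let $\mathcal G$ be a family of units whose exponents form a convex set. Suppose that $\sum_{\mathcal W}g^2p^2\le2\sum_{\mathcal N}g^2p^2$ for all $g\in\mathcal G$ and all polynomials $p$ of degree at most two. Then, almost surely, the vectors $g_{\mathcal W}/\|g_{\mathcal W}\|$ have $\epsilon$-covering number at most $N^{d+2}(C\sqrt N/\epsilon)^{d+1}$ for $0<\epsilon<1$.

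**Proof.** Write a positive multiple of $g$ as $v_i=e^{\theta\cdot z_i}$, where $z_i=(1,X_i,|X_i|^2)$. Almost surely the $z_i$ with $i\in\mathcal N$ span $\mathbf R^{d+2}$.

For $I\subset\mathcal N$ with $|I|=d+2$, consider the parameters $\theta$ for which $I$ maximizes $|\det(v_iz_i)_{i\in I}|$. Taking logarithms shows that they form a convex set. Along a segment in this set, Cramer's rule gives $|\dot v_i|\le\sum_{j\in I}|\dot v_j|$ for $i\in\mathcal N$. Moreover, each $v_j$ is monotone along the segment. By the hypothesis, the endpoints satisfy
$$\|v_{\mathcal W}-v'_{\mathcal W}\|\le\sqrt{2N}\sum_{j\in I}|v_j-v'_j| .$$
Normalize by $\|v_I\|=1$ and cover this $(d+1)$-dimensional sphere. The map $v\mapsto v/\|v\|$ is 1-Lipschitz outside the unit ball, which completes the proof. □

A *cell* is a pair $(\sigma,y)$. Here $\sigma$ is a power of two in $[1,2n^{\eta/d}]$, and $y\in\sigma\mathbf Z^d$ lies in the input cube at distance at least $n^{1/(2d)}$ from its boundary. The cell contains the $g_{t,b}$ with $|b-y|_\infty\le\sigma$ and

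* $1\le t\sigma^2\le4$, if $\sigma\ge2$;
* $t\ge1$, if $\sigma=1$.

There are $O(n)$ cells. Every isolated unit is a multiple of a member of a cell, and different isolated units belong to different cells.

By (F4), there is an integer $K\ge3$ such that every quadratic on a cube has at least half its maximum modulus on one of the $K^d$ congruent subcubes. Let $Q_\rho=\{|x-y|_\infty\le\rho\sigma\}$. Define $\rho=\rho(\sigma,y)\ge1$ as the least power of two with these two properties:

* each of the $K^d$ subcubes of $Q_\rho$ contains at least $c(\rho\sigma)^d$ samples;
* $Q_{\rho'}$ contains at most $C(\rho'\sigma)^d$ samples for every dyadic $\rho'\ge\rho$.

For suitable constants, Chernoff's bound gives $\mathbf P(\rho>x)\le Ce^{-cx}$ for $x\le(\log n)^2$. So w.h.p. every cell has $\rho\le(\log n)^2$. We restrict all expectations to this event. Every moment of $\rho$ is then bounded.

Let $g$ belong to the cell, let $p$ be a quadratic with $\max_{Q_\rho}|p|=1$, and put $\tau=t\rho^2\sigma^2\ge1$. The first property gives
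$$\sum_{X_i\in Q_\rho}g^2p^2\ge c(\rho\sigma)^de^{-8d\tau}.\tag{18}$$
By the second, for $l\ge1$ the shell $Q_{2^{l+1}\rho}\setminus Q_{2^l\rho}$ contributes at most $C2^{l(d+4)}(\rho\sigma)^d\exp(-2\cdot4^{l-1}\tau)$. Hence the hypothesis of Lemma 7 holds with $\mathcal W$ the whole sample and $\mathcal N$ the samples in $Q_{C\rho}$.

If $\sigma=1$, then $|\mathcal N|\le C\rho^d$, and we apply Lemma 7. If $\sigma\ge2$, we use the bounded parameter $\theta=(t\sigma^2,(b-y)/\sigma)$. Each partial derivative of $g$ in $\theta$ has the form $gp$ with $|p|\le C\rho^2$ on $\mathcal N$, so $g/\|g\|$ is $C\rho^2$-Lipschitz in $\theta$. In both cases (F3) gives
$$\mathbf P\Big(\sup_{g\in\text{cell}}Z^2(g)\ge u^2\,\Big|\,X\Big)\le C\rho^Cu^de^{-u^2/2}.\tag{19}$$

For a cell with $\sigma=1$, we also note that
$$g(X_i)\le n^{-10}\|g\|\quad\text{if }|X_i-y|_\infty>(\log n)^3,\tag{20}$$
and that only $(\log n)^C$ samples are closer to $y$ than this.

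*Lemma 8:* Let $\log n\le u^2\le3\log n$ and $\psi=nu^de^{-u^2/2}$.

(a) The number of cells containing a $g$ with $Z^2(g)\ge u^2$ is $O_P(\psi)$.

(b) If $\psi/\kappa\to\infty$, then w.h.p. at least $2\kappa$ regions contain the center of a $g$ with $1\le t\le2$ and $Z^2(g)\ge u^2+3$.

(c) If $\psi/u\to0$, then w.h.p. every $g$ in a cell with $Z^2(g)\ge u^2$ has $t\sigma^2\le(\log n)^{0.85}$ and $\rho\le(\log\log n)^2$.

**Proof.** (a) Sum (19) over the cells.

(b) Fix $\delta>0$ and choose $\rho_0$ with $\mathbf P(\rho>\rho_0)\le\delta$. With probability at least $1-2\delta$, at least half the cells $(1,y)$ of a given region have $\rho\le\rho_0$. Condition on such inputs. Constants may now depend on $\rho_0$.

Let $\Theta$ consist of the $\theta=(t,b)\in u^{-1}\mathbf Z^{d+1}$ with $1\le t\le2$ and with $b$ in the region and in one of these cells. Then $|\Theta|\ge cnu^{d+1}/\kappa$. Put $v_\theta=g_{t,b}/\|g_{t,b}\|$. We have
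$$\|v_\theta-v_{\theta'}\|\ge c\min(1,|\theta-\theta'|),\qquad\langle v_\theta,v_{\theta'}\rangle\le Ce^{-|b-b'|^2/4}.$$
For the first bound, the quadratic $\log(v_{\theta'}/v_\theta)$ has modulus at least $c|\theta-\theta'|$ at some sample in the cube $Q_\rho$ of $\theta$, and $v_\theta\ge c$ there. For the second, use $gg'\le e^{-|b-b'|^2/4}(g+g')$, $\sum_ig(X_i)\le C$ and $\|g\|\ge c$.

Let $W$ count the $\theta$ with $\langle\xi,v_\theta\rangle\ge\sqrt{u^2+3}$, and let $\pi$ be the probability of one such event. Then $\mathbf EW=|\Theta|\pi\ge c\psi/\kappa\to\infty$.

By considering $\langle\xi,v_\theta+v_{\theta'}\rangle$, two of the events have joint probability at most $\pi\exp(-u^2\|v_\theta-v_{\theta'}\|^2/8)$. For fixed $\theta$, the sum of this bound over $|b-b'|\le\log n$ is at most $C\pi$. For the other pairs, the covariance of the indicators is at most $C\langle v_\theta,v_{\theta'}\rangle\le n^{-10}$. Thus $\mathrm{Var}\,W\le C\,\mathbf EW$, and $W>0$ with conditional probability tending to one.

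Since $\delta$ is arbitrary, each region fails with probability $o(1)$, uniformly. Markov's inequality gives (b).

(c) Put $\bar\rho=(\log\log n)^2$. By (19), the expected number of cells that reach $u^2$ and have $\rho>\bar\rho$ is at most $C\psi e^{-c\bar\rho}\to0$. It remains to bound $t$ when $\sigma=1$ and $\rho\le\bar\rho$.

Let $r_{(1)}\le r_{(2)}\le\cdots$ be the Euclidean distances from $b$ to the samples, so that $r_{(d+2)}\le C\rho$. Put $\gamma=(\log n)^{-0.55}$. Call the cell degenerate if $r_{(d+2)}^2-r_{(1)}^2\le\gamma^{3/2}$ for one of its centers $b$. Then one of two cases holds.

* $r_{(d+2)}-r_{(1)}\le\gamma$. Discretizing center and radius, we find $d+2$ samples in one of $C\bar\rho\gamma^{-d-1}$ fixed shells of volume at most $C\bar\rho^d\gamma$.
* $r_{(d+2)}\le\gamma^{1/2}$. Then $d+2$ samples lie in one of $C\gamma^{-d/2}$ fixed balls of volume $C\gamma^{d/2}$.

Each case has probability at most $\bar\rho^C\gamma$. By (19), the expected number of degenerate cells reaching $u^2$ is at most $\psi\bar\rho^C\gamma\to0$.

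In any other cell, suppose that $t>(\log n)^{0.85}$, and let $S$ be the $d+1$ samples nearest to $b$. Every other sample has $g(X_i)\le\|g\|\exp(-(\log n)^{0.025})$. With (20), this gives $\sum_{i\notin S}g(X_i)\le(\log n)^{-2}\|g\|$. Hence $Z^2(g)\ge u^2$ implies $\|\xi_S\|^2\ge u^2-1$.

A cell has at most $C\rho^C$ possible sets $S$, and $\mathbf P(\chi^2_{d+1}\ge u^2-1)\le Cu^{d-1}e^{-u^2/2}$. The expected number of such cells is $O(\psi/u)\to0$. □

### E. Proof of Theorem 3

We keep the notation of part C.

**Proof of (i).** Take $f_0=f_*$ with $k_0$ minimal. Constants may depend on $f_*$.

*Step 1: the units that are not isolated.* In this step we use the original scale. If $k_0=0$, then $m=0$ and $w=0$. Otherwise $m\le Ck_0$ is bounded. Fix $\delta\le1$ smaller than half of each $t_j$ in $f_0$ and half of each distance between its exponents.

Every exponent of $f_0$ lies within $\delta$ of an exponent of $w+f_0$. If not, Lemma 2, applied to that unit of $w$, would give $|w|\ge c$ outside volume $1/2$. But Lemma 6 and (12) give $|w|\le2n^{-1/5}$ outside volume $O(r_2+\kappa r_2^d)=o(1)$. In particular $m\ge k_0$.

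The clusters containing these $k_0$ matched units, or units of $f_0$, have bounded exponents. Their boxes therefore equal $\Omega$ and contribute nothing to the count before (16). Lemma 5 now gives
$$\Gamma(w)\le2(1-\eta)(m-k_0)\log n+C\log\log n .$$
By (17), $m=k_0$.

All boxes of $w$ thus equal $\Omega$. Lemma 4, (F4) and (7) give $\sup_\Omega w^2\le(\log n)^C/n$. The exponents of $w+f_0$ range over disjoint compact sets, and units with distinct exponents are linearly independent on $\Omega$. By compactness, the weights of $w+f_0$ are bounded.

*Step 2: the isolated units.* Choose $u$ so that $\kappa\ll\psi\ll\sqrt{\log n}$. One of the regions supplied by Lemma 8(b) is farther than $r_2$, in the original scale, from every small box. Let $h'$ be the least squares multiple, for $\xi$, of the unit supplied there. Then $\Gamma(h')\ge u^2+3$ and $\|h'\|^2\le T_1\le C\log n$.

By Lemma 6 and (20), $\langle h',v-h_j\rangle=o(1)$ for every $j$. Replacing $h_j$ by $h'$ in (14), and using (15), we obtain $Z^2(h_j)\ge\Gamma(h_j)\ge u^2$. So Lemma 8(c) applies to every $h_j$. By (18) with $p=1$,
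$$\int h_j^2\,dP_X\le Cn^{-1}\|h_j\|^2e^{8dt\sigma^2\rho^2}\le n^{-1}\exp\{(\log n)^{0.86}\}.$$
Since $f-f_*=w+\sum h_j$, this proves (5).

These bounds also confine the parameters of all networks with $\Delta(f)\le1$ to a compact subset of the parameter space. Hence the infimum is attained. □

**Proof of (ii).** Choose $u$ so that $(k_0+1)\sqrt{\log n}\ll\psi\ll k$, and put $\gamma=1/(2\beta)$. Lengths are in the scale of part D, and $\hat r=n^{1/d}r_2$.

*Step 1: traps.* Let $a_0,\dots,a_d$ be the vertices of a regular simplex inscribed in the unit sphere, and let $|a_*|^2=1+\gamma$. Fix a large $M$ and a small $\epsilon_0$. A point $y\in3M\mathbf Z^d$ in the central half of the input cube is a *site* if the ball of radius $M$ about $y$ contains exactly $d+2$ samples, one within $\epsilon_0$ of each of $y+a_0,\dots,y+a_d,y+a_*$.

Let $S$ consist of the first $d+1$ of these samples, and let $x_*$ be the last. Let $z$ and $\varrho$ be the circumcenter and circumradius of $S$. For small $\epsilon_0$,
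$$|z-y|\le\tfrac1{10},\qquad\tfrac34\le\varrho^2\le\tfrac54,\qquad0<|x_*-z|^2-\varrho^2\le2\gamma .$$
For an affine function $\varphi$, consider the unit
$$\exp\{\varphi(x)-t(|x-z|^2-\varrho^2)\}.\tag{21}$$
As $t\to\infty$, its center tends to $z$, and its sample values tend to $e^\varphi$ on $S$ and to zero elsewhere. So every vector that is positive on $S$ and zero elsewhere is a limit of single units.

A site is a *trap* if $u^2+3\le\|\xi_S\|^2\le u^2+4$, the entries of $\xi_S$ are positive and within a factor $2$ of each other, and the noise at $x_*$ is at most $-1$.

The number of sites has mean of order $n$. Its variance is $O(n)$ by the Efron–Stein inequality, since moving one sample changes it by at most two. Given the inputs, the sites are traps independently, with a common probability of order $u^{d-1}e^{-u^2/2}$. The number of traps is therefore asymptotic in probability to its mean, which is of order $\psi/u\gg k_0+1$. The expected number of pairs of traps within distance $20\hat r$ is $O(k^2n^{-1/2})=o(1)$.

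Let $\mathcal W$ be the samples outside $S$ with $|X_i-y|_\infty\le3n^{\eta/d}$. Call a trap *good* if
$$\sum_{|X_i-y|>M}|\xi_i|e^{-|X_i-y|^2/2}\le\tfrac14,\qquad\sup_{t,b}Z^2\big((g_{t,b})_{\mathcal W}\big)\le(4d+7)\eta\log n.\tag{22}$$
Given that $y$ is a trap, the sum has expectation at most $C\int_{|x|>M}e^{-|x|^2/2}dx$. So the first condition fails with probability below any prescribed $\delta>0$ when $M$ is large.

On the event (7), the second condition fails with conditional probability $o(1)$. This follows from (F3) and Lemma 7 with $\mathcal N=\mathcal W$, because $|\mathcal W|\le Cn^\eta$ and the noise on $\mathcal W$ is conditioned only on an event of constant probability.

By Markov's inequality, with probability at least $1-3\delta-o(1)$ there are $\gg k_0+1$ good traps, mutually farther apart than $20\hat r$. We prove the conclusion on this event. This suffices because $\delta$ is arbitrary.

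*Step 2: a unit enters a trap.* Let $\Delta(f)\le1$. The network $w$ has at most $Ck_0$ boxes, and a small box lies within $5\hat r$ of at most one trap. Choose a good trap with no small box of $w$ within that distance. The cube $Q$ of side $\hat r$ about $y$ meets at most one isolated box, so Lemma 6 applies to $Q$.

There are more than $k/2$ isolated units. By Lemma 8(a), one of them, say $h_1$, has $\Gamma(h_1)<u^2$. Suppose that no isolated box meets $S$. Then $|v-h_1|\le2n^{-1/5}$ on $S$. Replacing $h_1$ by the limit $\xi_S$ of single units increases $\Gamma$ by at least $3-o(1)$, contrary to (14). Hence the box of some isolated unit $h$ meets $S$, and all samples in that box belong to $S\cup\mathcal W$.

*Step 3: the unit diverges.* Let $\zeta=Y-(f-h)$. By Lemma 6, $|\zeta-\xi|\le2n^{-1/5}$ at the samples in $Q$. In particular $\zeta$ is positive on $S$. Replacing $h$ by $\zeta_S$ gives
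$$\Delta(f)\ge\|\zeta_S-h_S\|^2+\|h_{S^c}\|^2-2\langle\zeta,h_{S^c}\rangle.\tag{23}$$
By (12) and (22),
$$\langle\zeta,h_{S^c}\rangle\le\sqrt{(4d+7)\eta\log n}\,\|h_{S^c}\|+o(1).$$
Since $\Delta(f)\le1$, both norms in (23) are at most $C_d\sqrt{\eta\log n}$. Here and below, $C_d$ and $c_d$ depend only on $d$.

The entries of $\xi_S$ are at least $c_d\sqrt{\log n}$. For small $\eta$, it follows that $h>0$, that its values on $S$ are within a factor $3$ of each other, and that
$$\min_Sh\ge c_d\sqrt{\log n},\qquad h(x_*)\le C_d\sqrt\eta\,\min_Sh .$$

Write $h$ in the form (21). Then $\varphi=\log h$ on $S$, so $|\nabla\varphi|\le C_d$. Consequently
$$h(x_*)\ge c_d\,e^{-2\gamma t}\min_Sh,\tag{24}$$
and thus $e^{-2\gamma t}\le C_d\sqrt\eta$. We now fix $\eta=\eta(d)$ so small that the preceding statements hold and this bound is at most $e^{-1}$. Then $t\ge1$.

For large $M$, the bounds $t\ge1$ and $|\nabla\varphi|\le C_d$ give $h(X_i)\le h(x_*)e^{-|X_i-y|^2/2}$ whenever $|X_i-y|>M$. The sum in (22) changes by $o(1)$ when $\xi$ is replaced by $\zeta$. Indeed, inside $Q$ the difference is at most $2n^{-1/5}$ and the weights sum to $O(\log n)$. Outside $Q$ the difference is at most $\Lambda$ and the weights are at most $\exp(-cn^{1/d})$. Since $\zeta\le-1+o(1)$ at $x_*$, we obtain
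$$\langle\zeta,h_{S^c}\rangle\le-\tfrac12h(x_*).$$
Therefore (23) and (24) give
$$\Delta(f)\ge h(x_*)\ge e^{-2\gamma t}>0 .$$
This holds for every $f$ with $\Delta(f)\le1$, so no least squares estimate exists.

Finally, on the ball $|x-z|\le1/2$, formula (21) gives
$$h^2\ge c\,e^{t}\log n\ge c\,\Delta(f)^{-\beta}\log n .$$
On this ball $|f-f_*-h|\le2n^{-1/5}$ by Lemma 6, and the ball has input probability at least $c/n$. This proves (6). □
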